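# Large deviations of the kernel density estimator at the critical bandwidth for Markov processes

Claude

*Autonomous unpublished manuscript*

We study a stationary ergodic Markov chain in $\mathbb R^d$ with marginal density $f$, whose transition operator is uniformly integrable in $L^2$. For a histogram of $n$ observations on $O(n)$ cells of probability $O(1/n)$, we determine the exponential moments of all Lipschitz functionals to leading exponential order. When the operator is compact, we deduce a rule that transfers local large-deviation rates of stable symmetric statistics from independent samples to the chain. In the compact case we also obtain large-deviation principles for the sample seen at scale $n^{-1/d}$, and for the $L^1$ error of the kernel density estimator when $nh_n^d\to c\in(0,\infty)$. The rate function of the rescaled sample is the Donsker–Varadhan entropy plus a Poisson specific entropy. No transition density, irreducibility or reversibility is assumed. For reversible chains in our class, compactness is also necessary for this formula.

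*Keywords:* critical bandwidth; empirical field; kernel density estimator; large deviations; method of types; uniformly integrable operators

## 1. Introduction

Let $\{X_i;\ i\ge1\}$ be a stationary Markov chain in $\mathbb R^d$ with transition kernel $P$ and marginal law $\mu(dx)=f(x)dx$. We regard $P$ as an operator on $L^2(\mu)$ and suppose that

**(H1)** $P$ is ergodic: the only solutions of $P\varphi=\varphi$ in $L^2(\mu)$ are the constants.

Fix a probability density $K$ and write $K_h=h^{-d}K(\cdot/h)$. The empirical measure, the kernel density estimator and its error are

$$L_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad f_n=K_{h_n}*L_n,\qquad D_n=\int|f_n-f|\,dx.$$

For independent data, Devroye (1983) proved that $D_n\to0$ exactly when $h_n\to0$ and $nh_n^d\to\infty$. Louani (2000) found the large deviations of $D_n$ in that regime. Lei and Wu (2005) treated uniformly ergodic chains, and Lei (2006) treated irreducible reversible chains with a uniformly integrable power. We use the following form of the latter condition, which comes from Wu (2000).

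**(H2)** The family $\{(P\varphi)^2;\ \mu(\varphi^2)\le1\}$ is uniformly integrable.

Equivalently, $\|1_AP\|\to0$ as $\mu(A)\to0$, where $\|\cdot\|$ is the operator norm on $L^2(\mu)$. For symmetric $P$ we have $\|1_AP^j\|^2\le\|1_AP^{2j}\|$, so (H2) holds as soon as it holds for a power of $P$. Thus (H1) and (H2) cover every kernel considered by Lei (2006).

The rates in these works are expressed through the Donsker–Varadhan entropy

$$J(\nu)=\sup\Big\{\int\log\frac{u}{Pu}\,d\nu;\ u\ge1\text{ bounded}\Big\}\quad\text{if }\nu\ll\mu,\qquad J(\nu)=\infty\quad\text{otherwise}.$$

The upper bounds rest on the fact that, when $nh_n^d\to\infty$, the estimator is close to a histogram with $o(n)$ cells. There are only $e^{o(n)}$ such histograms, so Chebyshev's inequality and a union bound lose nothing.

This paper treats the critical regime $nh_n^d\to c$. It is the scale of spacings, nearest neighbours and sparse frequency tables. Here there are exponentially many histograms, and Chebyshev's bound for a single one is too large by an exponential factor. Changing the local arrangement of the points costs as much as changing their overall density. We compute the missing factor under (H1) and (H2). We then show that for compact $P$ the dependence affects only the cost of the overall density.

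The closest earlier results that we know of are the following. For Poisson and independent points, large deviations at this scale were developed by Georgii and Zessin (1993), Schreiber and Yukich (2005), and Leblé and Serfaty (2017), whose tagged empirical field we use. The method of types for Markov chains (Csiszár 1998) concerns a fixed finite state space. Cuckler and Kahn (2009) count Hamilton cycles in Dirac graphs, which is analogous to a histogram with all counts equal to one. Van den Berg *et al.* (2001) studied a critical scale for the Wiener sausage, where the rate has no local entropy term. Recent work on non-irreducible chains (Daures 2026) concerns $L_n$ itself.

Section 2 states the results and Section 3 contains the estimates on the chain. Sections 4–7 give the proofs.

## 2. Main results

We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $H(\cdot|\cdot)$ for relative entropy, and $|m|=\sum_B|m_B|$ for a vector $m$ indexed by cells. Large-deviation principles (LDPs) have speed $n$.

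A measurable partition $\mathcal Q$ is *$(C,n)$-regular* if it has at most $Cn$ cells, each of $\mu$-measure at most $C/n$. Its histogram is $N=(nL_n(B))_{B\in\mathcal Q}$. For $m\in\mathbb N^{\mathcal Q}$ and $a>0$, set

$$w(m)=\prod_B\frac{m_B^{m_B}e^{-m_B}}{m_B!},\qquad J_a(m)=\inf_\nu\Big\{J(\nu)+a\sum_B\Big|\nu(B)-\frac{m_B}n\Big|\Big\}.$$

**Theorem 2.1.** *Assume* (H1) *and* (H2)*, and fix $C,a>0$. There is a sequence $\varepsilon_n\to0$ such that, for every $(C,n)$-regular partition and every $m\in\mathbb N^{\mathcal Q}$ with $|m|=n$,*

$$e^{-n\varepsilon_n}\,\mathbb P(N=m)\ \le\ w(m)e^{-nJ_a(m)}\ \le\ e^{n\varepsilon_n}\,\mathbb E e^{-a|N-m|}.\tag{2.1}$$

The two bounds match in the following sense. Let $F$ be any function, possibly depending on $n$, that is $a_0$-Lipschitz for $|\cdot|$. For $a>a_0$, summing (2.1) gives

$$-\varepsilon_n\le\frac1n\log\frac{\sum_{|m|=n}e^{F(m)}w(m)e^{-nJ_a(m)}}{\mathbb Ee^{F(N)}}\le\varepsilon_n+C\log\coth\frac{a-a_0}2,$$

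and the last term vanishes as $a\to\infty$.

To state the transfer rule, define a distance between unordered samples by

$$d_n(\mathbf x,\mathbf y)=\min_{\sigma}\frac1n\sum_{i=1}^n\big(1\wedge n^{1/d}|x_i-y_{\sigma(i)}|\big),$$

where $\sigma$ ranges over permutations. Symmetric statistics $S_n$ with values in a separable metric space are *stable* if $d_n(\mathbf x_n,\mathbf y_n)\to0$ implies $\operatorname{dist}(S_n(\mathbf x_n),S_n(\mathbf y_n))\to0$. For example, $L_n$ is stable for the bounded Lipschitz metric, which we use on probability measures. Random elements $Y_n$ have *local rate* $\rho\in[0,\infty]$ at $y$ if

$$\lim_{\delta\to0}\liminf_n\frac1n\log\mathbb P(\operatorname{dist}(Y_n,y)<\delta)=\lim_{\delta\to0}\limsup_n\frac1n\log\mathbb P(\operatorname{dist}(Y_n,y)<\delta)=-\rho.$$

**Theorem 2.2.** *Assume* (H1)*, let $P$ be compact on $L^2(\mu)$, and let $S_n$ be stable. Suppose that $J(\nu)<\infty$ and that, for an independent sample from $\nu$, the pair $(L_n,S_n)$ has local rate $\rho$ at $(\nu,s)$. Then for the chain it has local rate $J(\nu)+\rho$ at $(\nu,s)$. If $J(\nu)=\infty$, its local rate for the chain is infinite.*

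Compactness implies (H2). Conversely, (H2) implies compactness when $P$ has a density $p$ with respect to $\mu$. Indeed, the operator $P_M$ with kernel $p\wedge M$ is Hilbert–Schmidt. On the unit ball of $L^2(\mu)$, the functions $(P-P_M)\varphi$ are dominated by $P|\varphi|$ and tend to zero uniformly in $L^1(\mu)$, hence in $L^2(\mu)$. Singular kernels can also be compact, as for the walk on the two-dimensional torus with steps uniform on a circle.

We apply Theorem 2.2 to the sample seen from a point $x$,

$$\omega_{n,x}=\sum_{i=1}^n\delta_{n^{1/d}(X_i-x)}.$$

Let $\mathcal N$ be the space of locally finite counting measures on $\mathbb R^d$ with the vague topology, and let $W_R=(-R/2,R/2)^d$. Let $\mathbb F$ be the set of probability kernels $x\mapsto\Pi_x$ from $\mathbb R^d$ to $\mathcal N$, modulo Lebesgue null sets, such that $\int\Pi_x[\omega(W_R)]dx\le R^d$ for all $R$. Its topology is generated by the maps

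$$\Pi\mapsto\int\zeta(x)\Pi_x(\varphi)\,dx,\qquad\zeta\in L^1(dx),\ \varphi\in C_b(\mathcal N).\tag{2.2}$$

By Prokhorov's theorem for Young measures, $\mathbb F$ is compact and metrizable. The *local field* $\mathbf R_n\in\mathbb F$ is the kernel $x\mapsto\delta_{\omega_{n,x}}$.

Write $\mathrm{Poi}_\lambda$ for the Poisson law of intensity $\lambda$, and $H_R$ for relative entropy of restrictions to $W_R$. The specific entropy of a stationary law $Q$ on $\mathcal N$ is

$$\mathsf h(Q|\lambda)=\lim_{R\to\infty}R^{-d}H_R(Q|\mathrm{Poi}_\lambda).$$

By superadditivity, the limit is increasing along powers of two. If $\Pi_x$ is stationary with intensity $g(x)$ for almost every $x$, and $\int g\,dx=1$, put

$$I(\Pi)=J(g\,dx)+\int\mathsf h(\Pi_x|g(x))\,dx.\tag{2.3}$$

Put $I(\Pi)=\infty$ otherwise.

**Theorem 2.3.** *Assume* (H1) *and let $P$ be compact on $L^2(\mu)$.*

(a) *$\mathbf R_n$ satisfies the LDP on $\mathbb F$ with the good rate function $I$.*

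(b) *Suppose that $nh_n^d\to c\in(0,\infty)$, and set*

$$\mathcal D(\Pi)=\int\Pi_x\big[\,|(K_{c^{1/d}}*\omega)(0)-f(x)|\,\big]dx.$$

*Then $D_n$ satisfies the LDP with the good rate function $t\mapsto\inf\{I(\Pi);\ \mathcal D(\Pi)=t\}$. In particular, $D_n$ converges in probability, exponentially fast, to $\mathcal D(x\mapsto\mathrm{Poi}_{f(x)})$.*

No regularity of $f$ or $K$ is needed. Part (b) also holds for the ladder-type estimator of Lei (2006), which differs from $f_n$ by at most $1/n$ in $L^1(dx)$.

**Theorem 2.4.** *Assume* (H1) *and* (H2)*, and let $P$ be symmetric on $L^2(\mu)$. If $\mathbf R_n$ has local rate $I(\Pi)$ at every $\Pi\in\mathbb F$, then $P$ is compact. Hence, for such chains, the conclusion of Theorem* 2.3(a) *holds if and only if $P$ is compact.*

The non-compact case does occur. On $[0,1]$, with probability $1/2$ draw a fresh uniform point, and otherwise resample each binary digit independently with probability $1/2$. This chain is irreducible and reversible, and satisfies (H2) by hypercontractivity. All Rademacher functions have eigenvalue $1/4$.

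## 3. Preliminary lemmas

Hypotheses (H1) and (H2) are in force from now on. Let $E_0\varphi=\mu(\varphi)$, let $G_i=i^{-1}\sum_{t=0}^{i-1}P^t$, and put $\beta(\eta)=\sup_{\mu(A)\le\eta}\|1_AP^*\|$.

**Lemma 3.1.** (a) *$\beta(\eta)\to0$ as $\eta\to0$. For each $\varepsilon\in(0,1/2]$ there is $A_\varepsilon\ge1$ such that, for $T=P$ or $P^*$ and $t\ge1$,*

$$\|T\varphi\|_2\le\varepsilon\|\varphi\|_2+\tfrac12A_\varepsilon\|\varphi\|_1,\qquad\|T^t\varphi\|_2\le\varepsilon^t\|\varphi\|_2+A_\varepsilon\|\varphi\|_1.\tag{3.1}$$

(b) *$\|G_i-E_0\|\to0$.*

(c) *For fixed $C$, $\mu(\varphi P^t\psi)=o(1/n)$ uniformly over $t\ge1$ and functions $0\le\varphi,\psi\le1$ with integrals at most $C/n$.*

*Proof.* (a) Let $\beta'(\eta)=\sup_{\mu(A)\le\eta}\|1_AP\|$. The set $\{|P\varphi|>\|\varphi\|_1/\eta\}$ has measure at most $\eta$, so

$$\|P\varphi\|_2\le\beta'(\eta)\|\varphi\|_2+\|\varphi\|_1/\eta.$$

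It follows that $\|1_AP^*\|=\|P1_A\|\le\beta'(\eta)+\mu(A)^{1/2}/\eta$. Thus $\beta(0+)=0$, and the same argument applies to $P^*$. Iteration gives the second inequality, since $T$ contracts $L^1(\mu)$.

(b) A positive operator on $L^2(\mu)$ of spectral radius at most one that satisfies (H2) has essential spectral radius below one (Glück 2020, Corollary 2.3, based on work of Lotz and Martínez). By (H1), $\mathrm{Id}-P$ is therefore invertible on functions of mean zero. Hence $\|G_i-E_0\|=O(1/i)$.

(c) By (3.1), $\mu(\varphi P^t\psi)\le(C/n)^{1/2}\big(\varepsilon(C/n)^{1/2}+A_\varepsilon C/n\big)$. □

The next lemma is a decoupling property in the spirit of hypermixing (Chiyonobu and Kusuoka 1988).

**Lemma 3.2.** *Given $M,\gamma>0$, there is an integer $i$ with the following property. Let $\ell\ge1$ and $\ell'=\lceil\gamma\ell\rceil$. Let $U_1,U_2,\dots$ be uniform on $\{0,\dots,i-1\}$, independent of each other and of the chain. Let $\xi_1=(X_1,\dots,X_\ell)$, and let $\xi_{l+1}$ be the stretch of $\ell$ observations that starts $2\ell'+U_l$ steps after the end of $\xi_l$. Then, for all $p$ and all positive functions $Z_l$ with $|\log Z_l|\le M\ell$,*

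$$2^{-p}\le\frac{\mathbb E\prod_{l\le p}Z_l(\xi_l)}{\prod_{l\le p}\mathbb EZ_l(\xi_1)}\le2^p.$$

*Proof.* Choose $\varepsilon\le1/2$ with $\varepsilon^\gamma\le e^{-2M-1}$, so that $\varepsilon^{\ell'}e^{2M\ell}\le1/2$. Put $A=A_\varepsilon$ and choose $i$ with $\|G_i-E_0\|<1/(8A^2)$.

Weight the law of the chain by $Z_1(\xi_1)\cdots Z_l(\xi_l)$ and normalize. Let $\psi_l$ be the resulting $\mu$-density of the position $\ell'$ steps after the end of $\xi_l$. One more normalized weight multiplies densities by at most $e^{2M\ell}$, and unweighted steps contract $L^2(\mu)$. By induction and (3.1),

$$\|\psi_l\|_2\le\varepsilon^{\ell'}e^{2M\ell}\,2A+A\le2A.$$

Similarly, $\chi(x)=\mathbb E[Z_{l+1}(\xi_1)|X_1=x]/\mathbb EZ_{l+1}(\xi_1)$ has mean one and $\|P^{\ell'}\chi\|_2\le2A$. Passing from $p=l$ to $p=l+1$ multiplies the ratio in the statement by $\mu(\psi_l\,G_iP^{\ell'}\chi)\in[1/2,3/2]$. □

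For bounded $V$, put $\Lambda_k(V)=k^{-1}\log\mathbb E\exp\sum_{t=1}^kV(X_t)$. For $j\ge1$, let $\mathcal P_j$ consist of the dyadic cubes of side $2^{-j}$ in $[-2^j,2^j)^d$ and the complement of that box. Let $E_j$ be conditional expectation given $\mathcal P_j$, and set $P_j=E_jPE_j$. A superscript $(j)$ refers to the stationary chain with kernel $P_j$.

**Lemma 3.3.** (a) *$\Lambda_k$ converges to a limit $\Lambda$, uniformly on $\{\|V\|_\infty\le a\}$ for each $a$. The limit is continuous under bounded convergence in $\mu$-measure, and $L_n$ is exponentially tight.*

(b) *$J(\nu)=\sup_V\{\nu(V)-\Lambda(V)\}$, the supremum being over bounded $V$. Identifying vectors with $\mathcal Q$-measurable functions,*

$$J_a(m)=\max_{V\in[-a,a]^{\mathcal Q}}\{\langle V,m\rangle/n-\Lambda(V)\}.\tag{3.2}$$

(c) *Each $P_j$ satisfies* (H1) *and* (H2)*. If $P$ is compact, then $\Lambda^{(j)}\to\Lambda$ uniformly on $\{\|V\|_\infty\le a\}$.*

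*Proof.* (a) Apply Lemma 3.2 with $M=a$ and $Z_l=\exp\sum V$ to $\lfloor n/(\ell+2\ell'+i)\rfloor$ stretches. This gives

$$\limsup_n\sup_{\|V\|_\infty\le a}|\Lambda_n(V)-\Lambda_\ell(V)|\le\frac{2a(2\ell'+i)+1}{\ell},\tag{3.3}$$

which is at most $5a\gamma$ for large $\ell$. Uniform convergence follows. Each $\Lambda_k$ has the stated continuity, so $\Lambda$ has it too, and $\sup_k\Lambda_k(t1_A)\to0$ as $\mu(A)\to0$ for each $t>0$. Chebyshev's inequality for complements of compact sets gives exponential tightness.

(b) If $\nu$ charges a $\mu$-null set, both sides of the first identity are infinite. So let $\nu\ll\mu$. For bounded $u\ge1$, telescoping gives $\Lambda(\log(u/Pu))=0$, which proves one inequality.

For the other, let $\lambda>\Lambda(V)$. The function $u=\sum_{k\ge0}e^{-\lambda k}(e^VP)^k1$ is integrable and satisfies $u=1+e^{V-\lambda}Pu$. With $u_M=u\wedge M$, the function $\log(u_M/Pu_M)$ is at least $V-\lambda$ on $\{u\le M\}$ and is non-negative elsewhere. Hence $J(\nu)\ge\nu(V)-\lambda$.

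The convex functional $\Lambda$ is weak* lower semicontinuous on $L^\infty(\mu)$, by (a) and the Krein–Šmulian theorem. It is monotone and commutes with addition of constants, so duality gives $\Lambda(V)=\sup_\nu\{\nu(V)-J(\nu)\}$. The minimax theorem on the compact cube yields (3.2).

(c) The operator $P_j$ has finite rank. By (H1), its chain on the cells of positive measure is irreducible. If $P$ is compact, then $\|P_j-P\|\to0$. Now $P_j$ satisfies (3.1) with the same constants, so for large $j$ it satisfies (3.3) with the same $i$. It remains to note that $|\Lambda^{(j)}_\ell(V)-\Lambda_\ell(V)|\le e^{2a\ell}\|P_j-P\|$. □

The last lemma says that a short stretch seldom returns to cells it has visited. The sequence of cells need not be Markov, and a union bound over visited sets would be too costly. We record the visited cells by lamps instead, because switching a lamp is a unitary operation. For a count vector $T$, put $\operatorname{rep}(T)=\sum_B(T_B-1)^+$.

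**Lemma 3.4.** *Let $T$ be the histogram, on a $(C,n)$-regular partition, of $\ell$ observations from a chain started from $\mu$ whose transition at each time is either $P$ or $E_0$. Then*

$$\mathbb P(\operatorname{rep}(T)>\delta\ell)\le3^\ell\beta(C\ell/n)^{\delta\ell/2}.$$

*Proof.* Put $s=\lceil\delta\ell/2\rceil$. On the event in question, $\sum_B\lfloor T_B/2\rfloor\ge s$. So there is a set $\mathcal I$ of $2s$ times during which every cell is visited an even number of times. Give each cell a lamp, initially off, and switch the lamp of the current cell at the times in $\mathcal I$. All lamps end up off, and the set $\mathcal I'\subset\mathcal I$ of times at which a lamp is turned off has $s$ elements. There are at most $3^\ell$ pairs $(\mathcal I,\mathcal I')$. Fix one.

Let $\varphi_t(x,S)$ be the $\mu$-density of the following event: the position at time $t$ is $x$, the set of lit cells is $S$, and every switch so far at a time in $\mathcal I'$ has turned a lamp off. In $L^2(\mu\otimes\text{counting measure})$, the initial vector $1_{\{S=\emptyset\}}$ has norm one.

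A step first applies $P^*$ or $E_0$ in $x$, which is a contraction. At a time in $\mathcal I'$ it then multiplies by the indicator that $x$ lies in a cell of $S$. These cells have total measure at most $C\ell/n$, and $\|1_AE_0\|\le\|1_AP^*\|$. So the two operations together have norm at most $\beta(C\ell/n)$. Finally, at a time in $\mathcal I$, the step applies $(x,S)\mapsto(x,S\,\triangle\,\{\text{cell of }x\})$, which preserves the norm. Therefore $\int\varphi_\ell(x,\emptyset)\,d\mu\le\beta(C\ell/n)^s$. □

## 4. Proof of Theorem 2.1

Let $q_0$ be the law on $\mathcal Q^k$ of the cells of $X_1,\dots,X_k$. Let $N'$ be the total histogram of $\lfloor n/k\rfloor$ independent *blocks* with law $q_0$. For $V\in[-a,a]^{\mathcal Q}$, define the tilted law

$$q(b)=q_0(b)\exp\Big(\sum_{i\le k}V(b_i)-k\Lambda_k(V)\Big).\tag{4.1}$$

It satisfies $e^{-2ak}q_0\le q\le e^{2ak}q_0$. In this section, $o(\cdot)$ refers to $n\to\infty$ with $k\ge2$ and the other parameters fixed. It is uniform in $\mathcal Q$, $m$ and $V$.

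### 4.1. Reduction to independent blocks

**Lemma 4.1.** *Given $C,a,\varepsilon>0$, for every sufficiently large $k$ and then all sufficiently large $n$,*

$$\big|\log\mathbb Ee^{-a|N-m|}-\log\mathbb Ee^{-a|N'-m|}\big|\le\varepsilon n,$$

*uniformly over $(C,n)$-regular partitions and $|m|=n$.*

*Proof.* It suffices to obtain a fixed multiple of $\varepsilon n$. Put $F(z)=-a|z-m|$ and $\gamma=\varepsilon/a$. Take $k$ so large that $|\Lambda_{k'}-\Lambda|\le\varepsilon$ on $\{\|V\|_\infty\le a\}$ for all $k'\ge k$. Take $p$ with $3\beta(C/p)^{\gamma/2}\le e^{-4a-1}$. Let $\ell$ be the largest multiple of $k$ with $p(1+3\gamma)\ell\le n$.

*Step 1. Independent stretches.* Let $T_1,\dots,T_p$ be the histograms of the stretches in Lemma 3.2, with $M\ge1$ to be chosen. For large $n$ the stretches lie in $[1,n]$, and $|F(N)-F(\sum T_l)|\le4\varepsilon n$. Taking $Z_l=1_{\{T_l=z_l\}}+e^{-M\ell}$ shows that each of

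$$\mathbb P(T_1=z_1,\dots,T_p=z_p)\quad\text{and}\quad\prod_l\mathbb P(T_1=z_l)$$

is at most $2^p$ times the other, plus $4^pe^{-M\ell}$. There are at most $2^{p(C+1)n}$ sequences $(z_l)$, and $e^{-2an}\le e^F\le1$ at their sums. Since $\ell$ is of order $n$, a large constant $M$ makes the additive errors negligible. Taking the $T_l$ independent therefore changes $\log\mathbb Ee^{F(\sum T_l)}$ by $O(1)$.

*Step 2. Replacement.* As in Lindeberg's method, replace the $T_l$ one at a time by histograms of $\ell/k$ independent blocks. Condition on the sum $z$ of the other $p-1$ histograms, and put $V_B=F(z+\mathbf e_B)-F(z)\in[-a,a]$, where $\mathbf e_B$ is a coordinate vector. Since $F$ is a sum over cells,

$$|F(z+T)-F(z)-\langle V,T\rangle|\le2a\operatorname{rep}(T).$$

For both laws of $T$, Lemma 3.4 gives $\mathbb P(\operatorname{rep}(T)>\gamma\ell)\le e^{-(4a+1)\ell}$. For both, $\mathbb Ee^{\langle V,T\rangle}$ is at least $e^{-a\ell}$ and lies within a factor $e^{\varepsilon\ell}$ of $e^{\ell\Lambda(V)}$. Hence, in both cases,

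$$|\log\mathbb Ee^{F(z+T)}-F(z)-\ell\Lambda(V)|\le3\varepsilon\ell+\log2.$$

The $p$ replacements cost at most $6\varepsilon n+O(1)$. Adding the missing blocks costs at most $4\varepsilon n$. □

### 4.2. Upper bound

Put $r=\lfloor n/k\rfloor$. We first show that, for blocks $b^1,\dots,b^r$ drawn from any tilted law (4.1),

$$q^{\otimes r}(N'=z)\le w(z)e^{o(n)}\qquad\text{whenever }|z|=rk.\tag{4.2}$$

The argument adapts the random-order entropy method of Radhakrishnan (1997) and Linial and Luria (2013).

Since $w(z)\ge e^{-n}$, we may assume that the probability in (4.2) is at least $e^{-n}$. Let $Q$ be the law conditioned on $N'=z$. It is exchangeable, and its one-block marginal $\bar q$ satisfies $H(\bar q|q)\le n/r\le2k$.

Let $z^t_B$ be the number of occurrences of $B$ in $b^{t+1},\dots,b^r$. Under $Q$ it is determined by $b^1,\dots,b^t$. Put $Y_t(b)=\prod_{i\le k}z^t_{b_i}/z_{b_i}$, and let $\hat b\sim\bar q$ be independent of the blocks. The chain rule and the entropy inequality give

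$$H(Q|q^{\otimes r})\ge H(Q|\bar q^{\otimes r})\ge\sum_{t=0}^{r-1}\big(\mathbb E\log Y_t(b^{t+1})-\log\mathbb EY_t(\hat b)\big).\tag{4.3}$$

Counting the occurrences of each cell in turn, we get

$$\sum_t\log Y_t(b^{t+1})\ge\sum_B\log(z_B!/z_B^{z_B}).\tag{4.4}$$

Independently for each $i$, pick uniformly one of the $z_{\hat b_i}$ occurrences of $\hat b_i$. Then $\mathbb EY_t(\hat b)$ is the probability that all picks lie in the last $r-t$ blocks. By exchangeability it is at most $(1-t/r)^k+\alpha$, where $\alpha$ is the probability that two picks lie in the same block.

We claim that $\alpha\to0$. Fix $\eta>0$. Call $(B,B')$ *heavy* if $B=B'$ or if $\sum_{i\ne i'}\bar q(b_i=B,b_{i'}=B')>\eta/r$. There are $O(n)$ heavy pairs. By Lemma 3.1(c), the $q$-probability that two distinct positions of a block form a heavy pair tends to zero. The same holds for $\bar q$, because $H(\bar q|q)$ is bounded. Any other pair occurs within one of the $r$ blocks with $Q$-probability at most $\eta$. Thus $\alpha\le k^2\eta+o(1)$, which proves the claim.

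Since $-\int_0^1\log(1-t)dt=1$, it follows that $-\sum_t\log\mathbb EY_t(\hat b)\ge rk-o(n)$. The left side of (4.3) equals $-\log q^{\otimes r}(N'=z)$, so (4.3) and (4.4) prove (4.2).

Now take $V$ optimal in (3.2), and $k$ with $|\Lambda_k-\Lambda|\le\varepsilon$ on the cube. The function $\log w$ is 1-Lipschitz. Undoing the tilt therefore gives

$$\mathbb P(N'=z)\le w(m)\exp\big(-nJ_a(m)+(a+1)|z-m|+\varepsilon n+o(n)\big).$$

For $a'>a+1$ and large $k$, Lemma 4.1 applied with $a'$ yields

$$\mathbb P(N=m)\le\mathbb Ee^{-a'|N-m|}\le w(m)e^{-nJ_a(m)+2\varepsilon n+o(n)}\Big(\coth\frac{a'-a-1}2\Big)^{Cn}.$$

As $a'$ and $\varepsilon$ are arbitrary, the first inequality in (2.1) follows.

### 4.3. Lower bound

We argue along an arbitrary sequence of partitions and vectors $m$. Here $r=n/k$.

*Step 1. Tilting and slots.* Let $V$ maximize $\langle V,m\rangle-n\Lambda_k(V)$ on $[-a,a]^{\mathcal Q}$, and call the maximum $nJ_{a,k}$. Let $q$ be given by (4.1), and put $\bar m_B=r\sum_iq(b_i=B)$. The gradient at $V$ is $m-\bar m$, so optimality gives $\langle V,m-\bar m\rangle=a|m-\bar m|$. Hence

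$$nJ_{a,k}=rH(q|q_0)+a|m-\bar m|.\tag{4.5}$$

Take $n$ *slots*, of which $m_B$ carry the label $B$. Couple $\bar m/n$ and $m/n$ maximally, and then choose uniformly a slot with the label obtained. This defines a Markov kernel $\kappa(B,v)$ from cells to slots with $\sum_B\bar m_B\kappa(B,v)=1$. It sends $\bar m$-mass $|m-\bar m|/2$ to slots with a different label.

For a block $b$ and a $k$-tuple $e$ of slots, put

$$\lambda(b,e)=r\,q(b)\prod_i\kappa(b_i,e_i),\qquad\lambda(e)=\sum_b\lambda(b,e).$$

The total mass of $\lambda$ is $r$. Uniformly in the slots $v,v'$, equal or not,

$$\sum_i\lambda(e_i=v)=1,\qquad\sum_{i\ne i'}\lambda(e_i=v,\ e_{i'}=v')=o(1).\tag{4.6}$$

The second relation follows from Lemma 3.1(c), because $x\mapsto\kappa(\text{cell of }x,v)$ has $\mu$-integral at most $e^{2ak}/n$.

*Step 2. A greedy process.* We use a weighted form of random greedy packing (cf. Spencer 1995). Fix $\eta\in(0,1)$. All slots are free at time $0$. At time $t\le1-\eta$, a mark $(b,e)$ arrives at rate $\lambda(b,e)(1-t)^{-k}$, provided that the slots of $e$ are distinct and free. These slots then become occupied.

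Let $u_t(A)$ be the probability that all slots in the set $A$ are free at time $t$. Then

$$\frac{d}{dt}u_t(A)=-(1-t)^{-k}\sum_{e\text{ distinct},\ e\cap A\ne\emptyset}\lambda(e)\,u_t(A\cup e).\tag{4.7}$$

Call a sequence of random $l$-element sets $A_n$ *flat* if $\max_v\mathbb P(v\in A_n)=O(1/n)$. Let $\Delta_l(t)\le1$ be the supremum, over flat sequences, of

$$\limsup_n\mathbb E\sup_{s\le t}|u_s(A_n)-(1-s)^l|.$$

Given a flat $A_n$, choose $v$ uniformly in $A_n$, and then $(e,i)$ with probability $\lambda(e)1_{\{e_i=v\}}$. The law of $e$ is at most $O(1/n)\lambda$, so each slot lies in $A_n\cup e$ with probability $O(1/n)$. By (4.6), with probability $1-o(1)$ the tuple $e$ has distinct slots and meets $A_n$ only at $v$. Let $A_n'=A_n\cup e$ on this event, and let $A_n'$ be a uniform $(l+k-1)$-element set otherwise. Then $A_n'$ is flat. The sum in (4.7) for $A=A_n$ equals $l\,\mathbb E[u_t(A_n')|A_n]$, up to an error whose supremum over $t$ tends to zero in mean.

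The functions $y_l(t)=(1-t)^l$ satisfy $y_l'=-l(1-t)^{-k}y_{l+k-1}$. So if $\Delta_l(t_0)=0$ for all $l$, then

$$\Delta_l(t)\le l\eta^{-k}\int_{t_0}^t\Delta_{l+k-1}(s)\,ds.$$

After $p$ iterations the bound is at most $l(l+k)\cdots(l+(p-1)k)\,(\eta^{-k}(t-t_0))^p/p!$. This tends to zero when $t-t_0<\eta^k/k$. Starting from $t_0=0$, we conclude that all $\Delta_l$ vanish on $[0,1-\eta]$. Applying this to the slots of a tuple with law $\lambda/r$ gives

$$\sup_{t\le1-\eta}\sum_e\lambda(e)\,\big|(1-t)^{-k}1_{\{e\text{ distinct}\}}u_t(e)-1\big|=o(n).\tag{4.8}$$

Thus expected sums of bounded functions over the arrivals can be computed, up to $o(n)$, as if marks arrived at the constant rate $\lambda$.

*Step 3. The cost.* Let $\phi_B$ be the number of slots labelled $B$ that are free at the end. Let $\varrho$ be the number of arrivals, and let $N''$ be the histogram of their blocks. By (4.8),

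$$\mathbb E|\phi|=n-k\mathbb E\varrho=\eta n+o(n),\qquad\mathbb E|N''-m|\le|m-\bar m|+\eta n+o(n).\tag{4.9}$$

Keep from each mark only $b$ and the labels of $e$. The resulting process has its own Markov rates, since $\kappa$ treats slots with the same label alike. Compare it with the Poisson process of rate $r$ on $[0,1-\eta]$ whose blocks have law $q_0$ and whose labels are drawn through $\kappa$. The log-likelihood ratio is

$$\sum_{\text{arrivals}}\Big(\log\frac{q(b)}{q_0(b)}-k\log(1-t)\Big)+\sum_B\log\frac{m_B!}{\phi_B!\,m_B^{m_B-\phi_B}}-\int_0^{1-\eta}(\text{total rate}-r)\,dt.$$

By (4.8), the first sum has mean at most $rH(q|q_0)+n+o(n)$, and the integral has mean $o(n)$. By $\phi_B!\ge(\phi_B/\mathrm e)^{\phi_B}$ and the log-sum inequality, the second sum is at most

$$\sum_B\log(m_B!/m_B^{m_B})+|\phi|\log(\mathrm en/|\phi|).$$

By concavity, the relative entropy of the two processes is therefore at most

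$$rH(q|q_0)-\log w(m)+n\eta\log(\mathrm e/\eta)+o(n).\tag{4.10}$$

Under the Poisson law, adding or deleting independent blocks turns $N''$ into $N'$ with $|N'-N''|\le|k\varrho-n|+k$. Apply the entropy inequality to $-a|N''-m|-a|k\varrho-n|$, and use (4.5), (4.9) and (4.10). We obtain

$$\log\mathbb Ee^{-a|N'-m|}\ge\log w(m)-nJ_{a,k}-n\big(2a\eta+\eta\log(\mathrm e/\eta)\big)-o(n).$$

Here $\eta$ is arbitrary, and $J_{a,k}\to J_a(m)$ uniformly as $k\to\infty$ by Lemma 3.3. Lemma 4.1 completes the proof. □

## 5. Proof of Theorem 2.2

By the continuity in Lemma 3.3(a), the supremum in Lemma 3.3(b) may be restricted to bounded continuous functions. It may also be restricted to functions measurable for some $\mathcal P_j$. The first remark and Chebyshev's inequality settle the case $J(\nu)=\infty$. Assume from now on that $J(\nu)<\infty$.

*Step 1. Comparison with $P_j$.* Fix $C,\gamma,\varepsilon,M>0$. We claim that for large $j$ and then large $n$, every set $\mathcal A$ of histograms on a $(C,n)$-regular partition satisfies

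$$\mathbb P(N\in\mathcal A)\le e^{\varepsilon n}\,\mathbb P^{(j)}(\operatorname{dist}(N,\mathcal A)\le\gamma n)+e^{-Mn},\tag{5.1}$$

and that the same holds with the two chains exchanged.

Choose $a$ with $C\log\coth(a/4)\le\varepsilon/2$ and $a\gamma/2\ge M+\varepsilon$. By (3.2) and Lemma 3.3(c), $J_a^{(j)}-J_a\to0$ uniformly. Theorem 2.1 for the two chains then gives $\mathbb P(N=m)\le e^{\varepsilon n/2}\mathbb E^{(j)}e^{-a|N-m|}$, and likewise with the chains exchanged. The claim follows from

$$\sum_{m\in\mathcal A}e^{-a|N-m|}\le e^{-a\operatorname{dist}(N,\mathcal A)/2}\coth(a/4)^{Cn}.$$

*Step 2. Choice of partitions.* Let $\mathcal B_\delta$ be the event that $(L_n,S_n)$ is at distance less than $\delta$ from $(\nu,s)$. Fix $\delta,\varepsilon,M>0$. Choose $V$, measurable for some $\mathcal P_{j_0}$, with $\nu(V)-\Lambda(V)\ge J(\nu)-\varepsilon$. Choose $\gamma$ so that $2\gamma\sup|V|\le\varepsilon$ and so that, for large $n$, samples at $d_n$-distance at most $4\gamma$ give values of $(L_n,S_n)$ less than $\delta$ apart. Choose a box $\Gamma$ with integer corners and $\nu(\Gamma^c)<\gamma$. For large $j$, put

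$$\Omega_\gamma=\Big\{\sum_{D\in\mathcal P_j}|L_n(D)-\nu(D)|<\gamma\Big\}.$$

Cut $\Gamma$ into the largest dyadic cubes of diameter at most $\gamma n^{-1/d}$, and keep the cells of $\mathcal P_j$ outside $\Gamma$. Then split each piece $B$ with $\mu(B)>1/n$ into $\lceil n\mu(B)\rceil$ parts of equal measure. For large $n$ this gives a $(C,n)$-regular refinement of $\mathcal P_j$, with $C$ independent of $j$.

Suppose that one sample lies in $\Omega_\gamma$ and another has a histogram within $\gamma n$ of it. Then the second lies in $\Omega_{2\gamma}$, and their $d_n$-distance is at most $4\gamma$. So for large $j$ and then large $n$, Step 1 gives

$$\begin{aligned}\mathbb P(\mathcal B_\delta\cap\Omega_\gamma)&\le e^{\varepsilon n}\mathbb P^{(j)}(\mathcal B_{2\delta}\cap\Omega_{2\gamma})+e^{-Mn},\\ \mathbb P^{(j)}(\mathcal B_{2\delta}\cap\Omega_\gamma)&\le e^{\varepsilon n}\mathbb P(\mathcal B_{3\delta})+e^{-Mn}.\end{aligned}\tag{5.2}$$

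*Step 3. Conditioning on the coarse counts.* Under $\mathbb P^{(j)}$, given the counts $(n_D)_{D\in\mathcal P_j}$, the unordered sample consists of $n_D$ independent points from $\mu(\cdot|D)$ in each cell. Under $\nu^{\otimes n}$ the same is true with $\nu(\cdot|D)$.

Take count vectors $(n_D)$ and $(n_D')$ for these two laws, both compatible with $\Omega_{2\gamma}$. In each cell, couple $\min(n_D,n_D',\lfloor n\nu(D)\rfloor)$ pairs of points maximally and independently. At most $2\gamma n+\#\mathcal P_j$ points of either sample are left unpaired. The expected number of unequal pairs is at most $n\tau_j$, where

$$\tau_j=\|d\nu/d\mu-E_j(d\nu/d\mu)\|_1\to0.$$

The number of unequal pairs exceeds $\gamma n$ with probability at most $(\mathrm e\tau_j/\gamma)^{\gamma n}$, which is below $e^{-Mn}$ for large $j$. Consequently, for all $t>0$,

$$\mathbb P^{(j)}(\mathcal B_t\,|\,(n_D))\le\nu^{\otimes n}(\mathcal B_{t+\delta}\,|\,(n_D'))+e^{-Mn},\tag{5.3}$$

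and the same holds with the two conditional laws exchanged.

*Step 4. The cost of the coarse counts.* For large $j$ and then large $n$,

$$e^{-n(J(\nu)+2\varepsilon)}\le\mathbb P^{(j)}(\Omega_\gamma)\le\mathbb P^{(j)}(\Omega_{2\gamma})\le e^{-n(J(\nu)-3\varepsilon)}.\tag{5.4}$$

The upper bound is Chebyshev's inequality for $V$, together with Lemma 3.3(c).

For the lower bound, the cells visited form a finite irreducible chain. Its empirical measure satisfies the LDP whose rate $\tilde J$ is the Legendre transform of $\Lambda^{(j)}$ on $\mathbb R^{\mathcal P_j}$ (Dembo and Zeitouni 1998, Theorem 3.1.2). Fix $a>(J(\nu)+\varepsilon)/\gamma$. By the minimax theorem and Lemma 3.3(c), for large $j$,

$$\min_{\nu'}\Big\{\tilde J(\nu')+a\sum_D|\nu'(D)-\nu(D)|\Big\}=\max_{V'\in[-a,a]^{\mathcal P_j}}\{\nu(V')-\Lambda^{(j)}(V')\}\le J(\nu)+\varepsilon.$$

The minimizer lies in the open set that defines $\Omega_\gamma$, and the lower bound follows.

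*Step 5. Conclusion.* Fix such a $j$. The boundaries of the cells of $\mathcal P_j$ are $\nu$-null, so $\mathcal B_{\delta'}\subset\Omega_\gamma$ for some $\delta'\in(0,\delta)$. Also $\nu^{\otimes n}(\Omega_\gamma)\to1$. Combining (5.2)–(5.4), we get for large $n$

$$\begin{aligned}\mathbb P(\mathcal B_{\delta'})&\le e^{-n(J(\nu)-4\varepsilon)}\big(2\nu^{\otimes n}(\mathcal B_{3\delta})+e^{-Mn}\big)+e^{-Mn},\\ \mathbb P(\mathcal B_{3\delta})&\ge e^{-n(J(\nu)+3\varepsilon)}\big(\nu^{\otimes n}(\mathcal B_{\delta'})-e^{-Mn}\big)-e^{-Mn}.\end{aligned}$$

If $\rho<\infty$, then $\nu^{\otimes n}(\mathcal B_{\delta'})\ge e^{-n\rho-o(n)}$ for every $\delta'>0$. Since $M$, $\varepsilon$ and $\delta$ are arbitrary, the local rate is $J(\nu)+\rho$. □

## 6. Proof of Theorem 2.3

The following lemma is a version, for an arbitrary density, of results of Georgii and Zessin (1993) and Leblé and Serfaty (2017).

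**Lemma 6.1.** *For an independent sample with density $g$, the pair $(L_n,\mathbf R_n)$ has local rate $\int\mathsf h(\Pi_x|g(x))dx$ at $(g\,dx,\Pi)$ if $\Pi_x$ is stationary with intensity $g(x)$ for almost every $x$. Otherwise its local rate there is infinite.*

*Proof.* Let $\theta_y$ translate configurations by $-y$, so that $\theta_y\omega_{n,x}=\omega_{n,x+n^{-1/d}y}$. As $\mathbb F$ is compact, its topology is generated by any separating subfamily of (2.2). We may thus use $\zeta\in C_c(\mathbb R^d)$ and $\varphi(\omega)=e^{-\omega(u)}$, with $u\ge0$ Lipschitz and of compact support. On $\mathbf R_n$, such a functional changes by $O(1/n)$ when a point is added or removed, and it is Lipschitz for $d_n$. In particular, $\mathbf R_n$ is stable.

*Part 1. Upper bound.* Replace the sample by a Poisson process of intensity $ng$. This costs a factor $O(\sqrt n)$ in upper bounds. Let $\psi(x,\omega)$ depend on $\omega$ only in $W_R$, and be either non-negative, or bounded with bounded support in $x$. Average over the translates of the grid of mesh $Rn^{-1/d}$. Hölder's inequality and independence on disjoint cubes give

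$$\log\mathbb E\exp\Big(\frac n{R^d}\int\psi(x,\omega_{n,x})dx\Big)\le\frac n{R^d}\int\log\mathbb Ee^{\psi(x,\omega_{n,x})}dx.\tag{6.1}$$

At each Lebesgue point of $g$, the law of $\omega_{n,x}$ in $W_R$ tends to $\mathrm{Poi}_{g(x)}$ in total variation.

Take finite sums $\psi=\sum_l1_{A_l}(x)\varphi_l(\omega)$, with $A_l$ bounded and disjoint and $\varphi_l$ bounded and continuous. By Chebyshev's inequality, the local upper bound holds with exponent

$$R^{-d}\int\big(\Pi_x[\psi(x,\cdot)]-\log\mathrm{Poi}_{g(x)}[e^{\psi(x,\cdot)}]\big)dx.$$

A fixed countable family of test functions suffices in the variational formula for $H_R$. The supremum over $\psi$ is therefore $R^{-d}\int H_R(\Pi_x|\mathrm{Poi}_{g(x)})dx$. For stationary $\Pi_x$, monotone convergence in $R$ gives the required bound.

It remains to treat the two constraints. For fixed $y$, the integral $\int\zeta(x)(\varphi\circ\theta_y-\varphi)(\omega_{n,x})dx$ tends to zero uniformly over samples. So if stationarity fails, some neighbourhood of $\Pi$ is never visited for large $n$.

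Next, let $u\ge0$ be continuous, supported in $W_1$, with $\int u=1$. Uniformly over samples of size $n$,

$$\int\zeta(x)\omega_{n,x}(u)dx-L_n(\zeta)\to0.$$

Apply (6.1) with $R=1$ and $\psi=t(\omega(u)-M)^+$. The integrand on its right side is at most a constant times $\int_{W_1}g(x+n^{-1/d}y)dy$, which converges in $L^1(dx)$. By dominated convergence, that side divided by $n$ tends to zero as $n\to\infty$ and then $M\to\infty$, for every $t>0$. Thus the error made in replacing $\omega(u)$ by the bounded continuous function $\omega(u)\wedge M$ is negligible at every exponential rate as $M\to\infty$. Unless the local rate is infinite, it follows that $\int\zeta(x)\Pi_x[\omega(u)]dx=\int\zeta g\,dx$. This identifies the intensity.

*Part 2. Lower bound.* Let $\Pi$ satisfy the constraints. Consider finitely many functionals given by pairs $(\zeta_l,\varphi_l)$ as above, with each $\varphi_l$ depending on $W_{R_0}$. Consider also finitely many bounded Lipschitz functions $V_l$, one of which is the constant $1$.

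For a power of two $R>R_0$, tile space by cubes of side $Rn^{-1/d}$ with centres $x_\iota$. Put $\Phi_l=\int_{W_{R-R_0}}\varphi_l\circ\theta_y\,dy$. Deterministically,

$$\int\zeta_l(x)\varphi_l(\omega_{n,x})dx=\frac1n\sum_\iota\zeta_l(x_\iota)\Phi_l(\omega_{n,x_\iota})+O(R_0/R)+o(1).$$

For the Poisson process, these sums and the sums $n^{-1}\sum_iV_l(X_i)$ form a vector with independent contributions from the cubes. By Lebesgue differentiation and the same domination as before, its normalized log-Laplace transform tends to

$$R^{-d}\int\log\mathrm{Poi}_{g(x)}\Big[\exp\Big(\sum_lt_l\zeta_l(x)\Phi_l+\sum_lt_l'V_l(x)\omega(W_R)\Big)\Big]dx.$$

This function is finite and differentiable everywhere, so the Gärtner–Ellis theorem applies. Consider the point with coordinates $(1-R_0/R)^d\int\zeta_l\Pi_x(\varphi_l)dx$ and $\int V_lg\,dx$. By stationarity and the entropy inequality, the rate at that point is at most

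$$R^{-d}\int H_R(\Pi_x|\mathrm{Poi}_{g(x)})dx\le\int\mathsf h(\Pi_x|g(x))dx.$$

In a $\delta$-neighbourhood of that point, the number of Poisson points is within $\delta n$ of $n$. Adding or removing independent points to reach exactly $n$ changes each functional by $O(\delta)$. Taking $R$ large and $\delta$ small finishes the proof. □

*Proof of* (a). Theorem 2.2 and Lemma 6.1 give the local rate of $(L_n,\mathbf R_n)$ at every point. The pair is exponentially tight, by Lemma 3.3(a) and the compactness of $\mathbb F$. It therefore satisfies the LDP with these local rates as a good rate function (Dembo and Zeitouni 1998, Theorem 4.1.11 and Lemma 1.2.18). Projection on the second coordinate gives (2.3).

*Proof of* (b). Put $\sigma=c^{1/d}$ and $\sigma_n=n^{1/d}h_n$, so that $f_n(x)=(K_{\sigma_n}*\omega_{n,x})(0)$. For a continuous probability density $K'$ with compact support, define

$$\mathcal D'(\Pi)=2\int\Pi_x\big[(f(x)-(K'_\sigma*\omega)(0))^+\big]dx.$$

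This map is continuous on $\mathbb F$, as one sees by approximating $f$ in $L^1(dx)$ by simple functions. Since $f$ and the estimators have mass one,

$$|D_n-\mathcal D'(\mathbf R_n)|\le\int|K_{\sigma_n}-K'_\sigma|\,dx=\int|K-K'|\,dx+o(1).$$

If $I(\Pi)<\infty$, Campbell's formula gives in the same way $|\mathcal D(\Pi)-\mathcal D'(\Pi)|\le\int|K-K'|dx$. Let $K'\to K$ in $L^1(dx)$. The LDP follows from the contraction principle for maps that are uniform limits of continuous maps on the level sets (Dembo and Zeitouni 1998, Theorem 4.2.23).

Finally, $J(\nu)=0$ forces $\nu$ to be invariant, and hence equal to $\mu$ by (H1). So the only zero of $I$ is $x\mapsto\mathrm{Poi}_{f(x)}$, which gives the exponential convergence. □

## 7. Proof of Theorem 2.4

A function that is the local rate at every point is lower semicontinuous. We suppose that $P$ is not compact and show that $I$ is not lower semicontinuous.

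*Step 1. Positively correlated oscillations.* There are $\lambda\ne0$ and a weakly null sequence of unit vectors $v_k$ with $\|Pv_k-\lambda v_k\|_2\to0$. By (H2), the functions $v_k^2$ are uniformly integrable. Truncate $v_k$ at a fixed level, changing it by at most $|\lambda|/10$ in $L^2(\mu)$. Then pass to a subsequence and subtract the weak limit, whose norm is at most $|\lambda|/10$. We obtain a uniformly bounded, weakly null sequence, still called $v_k$, with $|\mu(v_kPv_k)|\ge|\lambda|/2$ for large $k$.

Along a further subsequence, $v_k(X_1)v_k(X_2)$ converges weakly in $L^2(\mathbb P)$ to a variable $Z$ with $\mathbb EZ\ne0$. Hence

$$\lim_k\lim_l\mu\big(v_kv_l\,P(v_kv_l)\big)=\mathbb EZ^2>0.$$

If $l(k)$ grows fast enough, the products $v_kv_{l(k)}$ are weakly null and realize this limit. After centring and scaling, we have a weakly null sequence $u_k$ with

$$|u_k|\le1,\qquad\mu(u_k)=0,\qquad\mu(u_kPu_k)\ge c_0>0.$$

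*Step 2. These oscillations cost less than for independent data.* For $0<t<1/4$, put

$$\pi_k(dx,dy)=\big(1+tu_k(x)+tu_k(y)\big)\mu(dx)P(x,dy).$$

By symmetry, both marginals equal $\nu_k=(1+tz_k)\mu$, where $z_k=u_k+Pu_k$. The entropy inequality for the functions $\log(u(y)/Pu(x))$ gives

$$J(\nu_k)\le H(\pi_k|\nu_k\otimes P)=H(\pi_k|\mu\otimes P)-H(\nu_k|\mu).$$

Expanding both entropies to second order, we get, uniformly in $k$,

$$J(\nu_k)-H(\nu_k|\mu)\le-t^2\big(\mu(u_kPu_k)+\|Pu_k\|_2^2\big)+O(t^3).$$

Fix $t$ so small that the right side is at most $-c_0t^2/2$.

*Step 3. Passage to the limit.* The field $\Pi^k_x=\mathrm{Poi}_{f(x)(1+tz_k(x))}$ has $I(\Pi^k)=J(\nu_k)$. Along a subsequence, the weakly null functions $z_k$ generate a Young measure $\kappa_x$ on $[-2,2]$ with mean zero. Then $\Pi^k\to\Pi$, where

$$\Pi_x=\int\mathrm{Poi}_{f(x)(1+ty)}\,\kappa_x(dy)$$

is stationary with intensity $f(x)$.

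Fix $x$ with $f(x)>0$. Let $\vartheta(\lambda)=\lambda\log(\lambda/f(x))-\lambda+f(x)$ be the Cramér rate of $R^{-d}\omega(W_R)$ under $\mathrm{Poi}_{f(x)}$. Apply the entropy inequality to $R^d(\vartheta\wedge M)(R^{-d}\omega(W_R))$, and let $R\to\infty$ and then $M\to\infty$. Varadhan's lemma and the law of large numbers give

$$\mathsf h(\Pi_x|f(x))\ge f(x)\int\big((1+ty)\log(1+ty)-ty\big)\kappa_x(dy).$$

Integrating in $x$, we conclude that

$$I(\Pi)\ge\lim_kH(\nu_k|\mu)\ge\limsup_kI(\Pi^k)+c_0t^2/2.$$

So $I$ is not lower semicontinuous. The last assertion of the theorem follows from Theorem 2.3(a), since under an LDP the rate function is the local rate at every point. □
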